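# Absolute Regularity of Quantized Exceedances under Weak Dependence: A Half-Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez [2014] replaced the β-mixing assumption of Drees and Rootzén [2010] by weak dependence and, for lack of a coupling, treated only finite-dimensional convergence of empirical processes of cluster functionals. We determine when β-mixing can be recovered. Consider stationary real processes with a Hölder marginal distribution function and weak dependence coefficients $O(e^{-\varphi(k)})$, where $\varphi$ is concave and $\varphi(k)/\log k\to\infty$. Their exceedance indicators are forced to satisfy the Drees–Rootzén mixing condition, at all exceedance probabilities $n^{-a}$ with $0<a<1$, if and only if $\varphi(\varphi(k))/\log k\to\infty$. Thus every stretched exponential rate suffices, even for processes that are not strongly mixing, and no rate $\exp(-(\log k)^C)$ does. Above this threshold, the Drees–Rootzén uniform central limit theorem holds for polynomially long blocks of exceedances quantized to a bounded number of values. When $\liminf\varphi(\varphi(k))/\log k=0$, it fails for a suitable process, sequence of levels and unbounded VC class.

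## I. Introduction

Statistics of extreme clusters are usually studied by cutting the sample into blocks and replacing distant blocks by independent copies. Absolute regularity, or β-mixing, permits this replacement in total variation. It underlies the uniform central limit theorems (CLT) of Drees and Rootzén [2010] and the bootstrap theory of Drees [2015].

Some very simple processes are not mixing. The standard example, from Andrews [1984], is
$$X_i=\tfrac12(X_{i-1}+\xi_i),\tag{1}$$
with independent fair bits $\xi_i$. Gómez [2014] therefore used the covariance conditions of Doukhan and Louhichi [1999] and studied convergence of the finite-dimensional distributions (fidis). He named the absence of a coupling as the obstacle to a uniform theorem. Doukhan and Gómez [2015] later worked under τ-dependence, a condition that comes with a coupling in $L^1$.

The mixing condition of Drees and Rootzén, however, concerns only the exceedances. These are rare, and many cluster functionals read only a few bits from each of them. We ask whether weak dependence of the process already forces β-mixing of its quantized exceedances.

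For a regular marginal law, polynomially rare exceedances and a concave rate $\varphi\gg\log$, the answer depends on $\varphi\circ\varphi$. If $\varphi\circ\varphi\gg\log$, exceedances quantized to a bounded number of values are β-mixing at a superpolynomial rate (Theorem 1). Otherwise the mixing condition can fail at some polynomial level, for every choice of blocks (Theorem 2). The boundary is therefore a functional square root of the logarithm. If $\varphi\circ\varphi\ll\log$ along a subsequence, the uniform CLT itself can fail (Theorem 3).

The composition has a simple explanation. The rate allows a sample of size $n$ to contain clusters of length $h$ when $\varphi(h)\lesssim\log n$. Two strings of $h$ bits can be far from independent in total variation while all covariances between them are exponentially small in $h$. Such a link is allowed at distance $k$ when $\varphi(k)\lesssim h$. The main work in Theorem 1 is to exclude dependence that is spread over many clusters.

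We use several known ideas. The comparison of α- and β-dependence by counting atoms is classical; see Bradley [1983]. Applied to a whole sample, it loses a factor exponential in the number of exceedances. To avoid that loss we expand zero-run probabilities by inclusion–exclusion, as in Shearer [1985] and Scott and Sokal [2005], and cancel terms by the tail-swapping device of Karlin and McGregor [1959]. Our examples superpose independent components, as in Bradley [2007]. Each component uses the expander mixing principle of Alon and Chung [1988].

Section II gives the definitions. Section III states the mixing theorem and its converse. Section IV applies them to the uniform CLT, and Section V contains the proofs.

## II. Cluster Functionals of Quantized Exceedances

### I. The empirical process

Let $(X_i)_{i\in\mathbb Z}$ be stationary with values in $\mathbb R^d$, and let $E$ be a Borel subset of a Euclidean space with $0\in E$. A **quantizer** is a measurable map $\Gamma_n:\mathbb R^d\to E$ with $Q_n<\infty$ values, which sends the non-extreme observations to $0$. Put
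$$V_{n,i}=\Gamma_n(X_i)\quad(1\le i\le n),\qquad v_n=\mathbb P\{V_{n,1}\ne0\}.$$
The basic case is $\Gamma_n(x)=\mathbb 1\{x>u_n\}$. Another is the excess $((x-u_n)/a_n)_+$, truncated at $n^B$ and rounded up to a multiple of $n^{-B}$.

For random elements $\xi,\xi'$, let $\beta(\xi,\xi')$ be the total variation distance between their joint law and the product of their laws. Let $\alpha(\xi,\xi')$ be the largest absolute difference between these two measures on a rectangle. For a row $V_1,\dots,V_n$, write $V_I=(V_i)_{i\in I\cap[1,n]}$ and
$$\beta_n(l;L)=\max_s\beta\big(V_{[1,s]},V_{(s+l,\,s+l+L]}\big),\qquad \beta_n(l)=\beta_n(l;n).$$
Define $\alpha_n(l)$ in the same way as $\beta_n(l)$. The basic assumption of Drees and Rootzén is the following, where $\ll$ means that the ratio tends to zero.

**(B)** $\quad1\ll l_n\ll r_n\ll v_n^{-1}\ll n$ and $(n/r_n)\,\beta_n(l_n)\to0$.

The **core** of a finite word is obtained by deleting its initial and final zeros. A **cluster functional** is a measurable function of the core that vanishes on zero words. Let $Y_{n,j}$ be the $j$-th block of $r_n$ consecutive $V_{n,i}$. Let $Y_n=Y_{n,1}$, and let $Y_n'$ consist of its first $r_n-l_n$ entries. For $f$ in a class $\mathcal F$ of cluster functionals, set
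$$Z_n(f)=\frac1{\sqrt{nv_n}}\sum_{j\le n/r_n}\big(f(Y_{n,j})-\mathbb Ef(Y_n)\big).$$
The following conditions involve only the law of one block. They are imposed for all $f,g\in\mathcal F$ and $\epsilon>0$.

**(C.1)** $\mathbb E\big[(f(Y_n)-\mathbb Ef(Y_n))^2;\ |f(Y_n)-\mathbb Ef(Y_n)|>\epsilon\sqrt{nv_n}\big]=o(r_nv_n)$.

**(C.2)** $(r_nv_n)^{-1}\operatorname{Cov}(f(Y_n),g(Y_n))\to c(f,g)$.

**(C.3′)** $\operatorname{Var}(f(Y_n)-f(Y_n'))=o(r_nv_n)$.

**(U)** $\mathcal F$ is a countable VC-subgraph class. Its envelope $F=\sup_{f}|f|$ is finite and satisfies
$$\mathbb EF(Y_n)^2=O(r_nv_n),\qquad \mathbb E\big[F(Y_n)^2;F(Y_n)>\epsilon\sqrt{nv_n}\big]=o(r_nv_n).$$
Moreover, $\mathcal F$ is totally bounded for a semimetric $\rho$ such that
$$\lim_{\delta\downarrow0}\limsup_n\sup_{\rho(f,g)<\delta}(r_nv_n)^{-1}\mathbb E(f(Y_n)-g(Y_n))^2=0.$$

**Theorem A** (Drees and Rootzén [2010], Theorems 2.3 and 2.10, Remark 2.11). *Under (B), (C.1), (C.2) and (C.3′), the fidis of $Z_n$ converge to those of a centered Gaussian process with covariance $c$. If (U) also holds, the convergence takes place in $\ell^\infty(\mathcal F)$.*

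### II. Weak dependence

The conditions of Doukhan and Louhichi [1999] have the form
$$|\operatorname{Cov}(f(X_{i_1},\dots,X_{i_u}),g(X_{j_1},\dots,X_{j_w}))|\le\psi\cdot\epsilon(k).$$
Here $i_1<\dots<i_u<i_u+k\le j_1<\dots<j_w$, and $f,g$ are bounded by $1$ and Lipschitz for the sum of the norms of their arguments. The coefficient $\epsilon$ is named according to $\psi$:

| Coefficient | $\psi$ |
|---|---|
| $\theta$ | $w\operatorname{Lip}g$ |
| $\eta$ | $u\operatorname{Lip}f+w\operatorname{Lip}g$ |
| $\kappa$ | $uw\operatorname{Lip}f\operatorname{Lip}g$ |
| $\lambda$ | $u\operatorname{Lip}f+w\operatorname{Lip}g+uw\operatorname{Lip}f\operatorname{Lip}g$ |

Each of the first three conditions implies the last. We also write $\alpha(k)=\alpha((X_i)_{i\le0},(X_i)_{i\ge k})$.

**Definition 1.** A **rate** is a concave function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(x)/\log x\to\infty$.

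A rate is nondecreasing and satisfies $\varphi(tx)\le t\varphi(x)$ for $t\ge1$. Our dependence assumption is:

**(W)** Either $\alpha(k)=O(e^{-\varphi(k)})$, or one of $\theta,\eta,\kappa,\lambda$ is $O(e^{-\varphi(k)})$ and there are $B,\delta>0$ such that, for large $n$ and all $\rho>0$,
$$\mathbb P\{\Gamma_n(y)\neq\Gamma_n(X_0)\text{ for some }y\text{ with }\|y-X_0\|<\rho\}\le n^B\rho^\delta.\tag2$$

The concentration condition (2) holds if $X_0$ is real with a Hölder distribution function and $\Gamma_n$ is a step function with polynomially many steps.

## III. From Weak Dependence to Absolute Regularity

### I. An inequality for rare events

The first result needs no stationarity. It says that, for rare events, the whole future is almost independent of the past as soon as a short piece of the future is.

**Proposition 1.** *Let $V_1,\dots,V_n$ take values in a set of $Q$ elements containing $0$, with $\mathbb P\{V_i\ne0\}\le v$ for all $i$. Let $h,l,K$ be positive integers and $L=8K^2l$.*

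*(i) For an absolute constant $C_0$,*
$$\beta_n(l)\le C_0^K\,n\,\big\{\beta_n(l;L)+(Lv)^K\big\}.$$
*The right side also bounds the total variation distance from $(V_1,\dots,V_n)$ to a Markov chain of order $L$.*

*(ii) We have*
$$\beta_n(l;L)\le(Lv)^K+KL^K\alpha_n(h)+(LQ^{h+1})^K\alpha_n(l).$$

**Remark 1.** Rarity is essential in (i). Take $n$ fair bits, and condition the sum of those outside $(\lfloor n/2\rfloor,\lfloor n/2\rfloor+l]$ to be even. Then $\beta_n(l;L)=0$ whenever $L<n/2-l$, while $\beta_n(l)\ge1/2$.

**Theorem 1.** *Assume (W) for a rate $\varphi$, and $v_n=O(n^{-a})$ for some $a>0$. Assume also one of the following:*

**(H)** *$Q_n$ is bounded and $\varphi(\varphi(k))/\log k\to\infty$;*

**(H′)** *$Q_n$ grows at most polynomially and $\varphi(\varphi(k)/\log k)/\log k\to\infty$.*

*Then, for all $\epsilon,A>0$,*
$$\beta_n(\lceil n^\epsilon\rceil)=O(n^{-A}),$$
*and the row $(V_{n,i})_{i\le n}$ is within total variation distance $O(n^{-A})$ of a Markov chain of order $\lceil n^\epsilon\rceil$.*

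For stretched exponential rates, much less rarity is needed. We have not optimized the exponents in the next statement.

**Proposition 2.** *Assume (W) with $\varphi(k)=ck^\gamma$, where $c>0$ and $0<\gamma\le1$. If $Q_n$ grows at most polynomially and $v_n\le(\log n)^{-8/\gamma^2}$, then $\beta_n(\lceil(\log n)^{5/\gamma^2}\rceil)=O(n^{-A})$ for every $A$.*

**Remark 2.** Quantization cannot be omitted. For the process (1), $X_i=2^{j-i}X_j \bmod 1$ when $i<j$. If $v_n=n^{-a}$ with $0<a<1$, the first and last thirds of the sample both contain an exceedance with probability tending to one, since a run of $\lceil\log_2(1/v_n)\rceil$ ones among the $\xi_i$ produces one. The identity links these two exceedances, and it has probability zero under the product law. Hence the unrounded excesses have $\beta_n(\lfloor n/3\rfloor)\to1$.

### II. Sharpness of the rate

**Theorem 2.** *Let $\varphi$ be a rate with $\Lambda:=\liminf_k\varphi(\varphi(k))/\log k<\infty$. There is a stationary causal function $(X_i)$ of an i.i.d. sequence such that:*

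- *$X_0$ is uniform on $[0,1]$;*
- *all five coefficients $\alpha,\theta,\eta,\kappa,\lambda$ are at most $4e^{-\varphi(k)}$;*
- *$\mathbb P\{X_h>u\mid X_0>u\}\to0$ as $u\uparrow1$, for every $h\ge1$.*

*Its indicators $V_{n,i}=\mathbb 1\{X_i>1-n^{-a}\}$ have the following properties.*

*(a) For every sufficiently small $a>0$, no sequences $l_n,r_n$ satisfy (B).*

*(b) If $\Lambda=0$, then for every $a\in(0,1)$,*
$$\limsup_{n\to\infty}\beta_n(\lfloor n/\log n\rfloor)=1.$$

**Corollary 1.** *Fix a rate $\varphi$ and one of the coefficients $\alpha,\theta,\eta,\kappa,\lambda$. The following are equivalent.*

*(i) $\varphi(\varphi(k))/\log k\to\infty$.*

*(ii) For every stationary real process with a Hölder marginal distribution function and with this coefficient $O(e^{-\varphi(k)})$, and for every $a\in(0,1)$, the exceedance indicators with $v_n=n^{-a}$ satisfy (B) for some $l_n,r_n$.*

**Example 1.** For $0<\gamma\le1$, the rates $ck^\gamma$ and $\exp((\log k)^\gamma)$ satisfy the growth conditions in both (H) and (H′). For $C>1$, the rates $(\log k)^C$ and $\exp((\log\log k)^C)$ have $\Lambda=0$. These formulas are understood for large $k$.

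Thus Theorem 1 covers the process (1), and it covers the GARCH rate $e^{-c\sqrt k}$ listed by Gómez [2014] whenever (2) holds. No polynomial decay rate suffices in general.

## IV. Application: The Uniform Central Limit Theorem

### I. Above the threshold

**Corollary 2.** *Assume (W), and either (H) or (H′). Let $n^\epsilon\le l_n\ll r_n\ll v_n^{-1}\ll n$ for some $\epsilon>0$. Under (C.1), (C.2) and (C.3′), the fidis of $Z_n$ converge to those of a centered Gaussian process with covariance $c$. If (U) also holds, $Z_n$ converges in $\ell^\infty(\mathcal F)$.*

**Example 2 (The extremogram).** Let $X_0$ be real with a Hölder distribution function, and let $A_1,A_2\subset\{|x|>1\}$ be finite unions of intervals. The quantizer
$$\Gamma_n(x)=\big(\mathbb 1\{|x|>u_n\},\ \mathbb 1\{x/u_n\in A_1\},\ \mathbb 1\{x/u_n\in A_2\}\big)$$
has at most five values and satisfies (2). At every lag, the sample extremogram of Davis and Mikosch [2009] for $A_1,A_2$ is a function of the quantized array, so quantization loses nothing. The same is true of cluster sizes and of any other functional of the exceedance times.

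### II. Below the threshold

**Theorem 3.** *Suppose that $\Lambda=0$. For the process constructed in Theorem 2, there are levels $v_n$, block lengths $n^{1/48}\le l_n\ll r_n\ll v_n^{-1}\ll n$, and a class $\mathcal F$ of cluster functionals of $V_{n,i}=\mathbb 1\{X_i>1-v_n\}$ such that:*

- *(C.1), (C.2), (C.3′) and (U) hold, with $c=0$;*
- *$\sup_{f\in\mathcal F}Z_n(f)\to\infty$ in probability along a subsequence.*

In particular, the uniform part of Theorem A does not extend to weak dependence at any polynomial rate, the setting of Gómez [2014].

The class in Theorem 3 is unbounded and its levels are specially chosen. We do not decide whether the uniform CLT can fail for bounded classes, or when $0<\Lambda<\infty$. The equivalence in Corollary 1 has no such gap.

## V. Proofs

**Proof of Proposition 1.** Write $\|\cdot\|$ for the total variation norm. For a difference of probability measures it is twice the distance.

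(i) Put $b=\beta_n(l;L)$ and $\omega=(Lv)^K+2b$. Taking $C_0\ge2$, we may assume $Lv\le1/2$.

Let $I_1<\dots<I_K$ be intervals of length at most $L$, with at least $l$ sites between consecutive ones. The probabilities $x_k=\mathbb P\{V_{I_1}\ne0,\dots,V_{I_k}\ne0\}$ satisfy $x_k\le Lv\,x_{k-1}+b$. Hence
$$\mathbb P\{V_{I_k}\neq0\text{ for all }k\le K\}\le\omega.\tag3$$

*Step 1: a long run of zeros separates its two sides.* Fix $L<i\le n$ and an interval $I\subset[i-L,i)$ of length $4Kl$. Let $V^-$ consist of all variables before $I$. Let $V^+$ consist of those after $I$, up to and including $V_i$. Put $\Omega_I=\{V_I=0\}$ and $\mathbb P'=\mathbb P(\cdot\mid\Omega_I)$. We claim that
$$\big\|\mathbb P'_{V^-,V^+}-\mathbb P'_{V^-}\otimes\mathbb P'_{V^+}\big\|\le\omega_1:=16\cdot4^{4K}\omega.\tag4$$

Cut $I$ into $4K$ cells of length $l$. For a set $S$ of cells, let $\chi_S$ be the indicator that every cell of $S$ contains a nonzero letter. Define the finite measure
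$$\mu_S=\mathbb E\big[\chi_S;\ (V^-,V^+)\in\cdot\,\big],$$
with marginals $\mu_S^-,\mu_S^+$ and mass $|\mu_S|$. Since $\mathbb 1_{\Omega_I}=\sum_S(-1)^{|S|}\chi_S$, the signed measure in (4), multiplied by $\mathbb P(\Omega_I)^2$, equals
$$\sum_{S,S'}(-1)^{|S|+|S'|}\big(|\mu_{S'}|\,\mu_S-\mu_S^-\otimes\mu_{S'}^+\big).\tag5$$

Suppose first that $S\cup S'$ contains every cell. One of the two sets then has at least $2K$ cells, and so has $K$ cells of the same parity. By (3), the corresponding term of (5) has norm at most $2\omega$.

Otherwise, consider the first cell outside $S\cup S'$. Split $S=S_-\cup S_+$ and $S'=S'_-\cup S'_+$ into the parts before and after it. This cell is a gap of length $l$, followed by at most $L$ sites up to $i$. Multiplying by an indicator and taking images do not increase the norm, so
$$\|\mu_S-\mu^-_{S_-}\otimes\mu^+_{S_+}\|\le2b.\tag6$$
The same bound holds for any set that omits this cell. Now exchange the tails:
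$$T=S_-\cup S'_+,\qquad T'=S'_-\cup S_+.$$
By (6) and its marginals, each of $|\mu_{S'}|\,\mu_S$ and $\mu_T^-\otimes\mu_{T'}^+$ is within $4b$ of
$$|\mu_{S'_-}|\,|\mu_{S'_+}|\ \mu^-_{S_-}\otimes\mu^+_{S_+}.$$
The map $(S,S')\mapsto(T,T')$ preserves the union, so it is an involution on these pairs. It also preserves $|S|+|S'|$. After reindexing the subtracted terms of (5) by this map, each pair contributes at most $8b\le4\omega$.

There are $4^{4K}$ pairs in all, and $\mathbb P(\Omega_I)\ge1/2$. This proves (4).

*Step 2: the memory is short.* Put
$$d_i=\big\|\mathbb P(V_i\in\cdot\mid V_{[1,i)})-\mathbb P(V_i\in\cdot\mid V_{[i-L,i)})\big\|.$$
With $I$ as above, write $V^+=(R,V_i)$. By (4) and its marginal for $(V^-,R)$,
$$\mathbb E'\big\|\mathbb P'(V_i\in\cdot\mid V^-,R)-\mathbb P'(V_i\in\cdot\mid R)\big\|
=\big\|\mathbb P'_{V^-,R,V_i}-\mathbb P'_{V^-,R}\,\mathbb P'_{V_i\mid R}\big\|\le2\omega_1.$$
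Under $\mathbb P'$, conditioning on $(V^-,R)$ is conditioning on $V_{[1,i)}$. By Jensen's inequality, the same bound holds with $V_{[i-L,i)}$ in place of $(V^-,R)$.

The event $\Omega_I$ is determined by $V_{[i-L,i)}$. On this event, the two conditional laws in $d_i$ are therefore the same under $\mathbb P$ and $\mathbb P'$. It follows that $\mathbb E[d_i;\Omega_I]\le4\omega_1$.

Cut $[i-L,i)$ into $2K$ intervals of length $4Kl$ and keep every second one. By (3), the probability that none of the $K$ events $\Omega_I$ occurs is at most $\omega$. Hence
$$\mathbb Ed_i\le4K\omega_1+2\omega.$$

*Step 3: Markov approximation.* Let $\widetilde V$ start with the law of $V_{[1,L]}$ and continue with the kernels $\mathbb P(V_i\in\cdot\mid V_{[i-L,i)})$, defined arbitrarily on words of probability zero. Consider the law that follows $V$ up to time $i$ and uses these kernels afterwards. It differs in norm by $\mathbb Ed_i$ from the corresponding law for $i-1$. Summing over $i$, the distance between the laws of $V$ and $\widetilde V$ is at most
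$$\omega_2=n(2K\omega_1+\omega).$$
The Markov property gives
$$\beta(\widetilde V_{[1,s]},\widetilde V_{(s+l,n]})=\beta(\widetilde V_{[1,s]},\widetilde V_{(s+l,s+l+L]}).$$
Changing a joint law by $\omega_2$ changes its β coefficient by at most $3\omega_2$. Applying this on both sides gives $\beta_n(l)\le b+6\omega_2$, which proves (i).

(ii) Call a value of $V_{(s+l,s+l+L]}$ *sparse* if its nonzero letters can be covered by $K$ intervals of length $h+1$. There are at most $(LQ^{h+1})^K$ sparse words.

Greedy covering shows that any other word has $K$ nonzero letters at successive distances greater than $h$. For fixed positions, this has probability at most $v^K+K\alpha_n(h)$. There are at most $L^K$ choices of positions.

Finally, for a finitely valued $\xi'$,
$$\beta(\xi,\xi')=\sum_y\sup_A\big(\mathbb P\{\xi\in A,\xi'=y\}-\mathbb P\{\xi\in A\}\mathbb P\{\xi'=y\}\big).$$
Bound the terms with $y$ sparse by $\alpha_n(l)$, and the others by $\mathbb P\{\xi'=y\}$. $\square$

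**Proof of Theorem 1.** We first show that (W) gives, for some $c,C>0$,
$$\alpha_n(k)\le Cn^Ce^{-c\varphi(k)}.\tag7$$
This is immediate under strong mixing. Otherwise we use the usual smoothing argument of Doukhan and Louhichi [1999].

An event of the quantized variables on an interval has the form $\{X_I\in A\}$. The function $(1-\operatorname{dist}(\cdot,A)/\rho)_+$ is $\rho^{-1}$-Lipschitz. At $X_I$ it equals $\mathbb 1_A$, unless the event in (2) occurs for some $X_i$ with $i\in I$. Smoothing both events in this way gives, for $\rho\le1$,
$$\alpha_n(k)\le2n^2\rho^{-2}\lambda(k)+2n^{B+1}\rho^\delta.$$
The choice $\rho=e^{-\varphi(k)/(2+\delta)}$ proves (7).

By Proposition 1, both $\beta_n(l)$ and the distance to a Markov chain of order $L$ are at most
$$C_0^Kn\big\{2(Lv_n)^K+KL^K\alpha_n(h)+(LQ_n^{h+1})^K\alpha_n(l)\big\}.\tag8$$
Take $l=\lceil n^{\min(\epsilon,a)/2}\rceil$ and a fixed integer $K>2(A+1)/a$. Then $L\le n^\epsilon$ for large $n$, and the first term contributes $O(n^{-A})$.

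Put $z=1$ under (H) and $z=\log l$ under (H′). In both cases $\log Q_n=O(z)$ and $\varphi(l)/z\to\infty$. Take $h=\lceil\tau\varphi(l)/z\rceil$, with a constant $\tau\in(0,1)$ so small that
$$(LQ_n^{h+1})^K\le e^{c\varphi(l)/2}$$
for large $n$. This is possible because $\log L=o(\varphi(l))$. By (7), the third term of (8) is then smaller than every power of $n$.

Finally, concavity and the hypothesis give
$$\varphi(h)\ge\tau\,\varphi(\varphi(l)/z)\gg\log n.$$
So the second term is also smaller than every power of $n$. Since $\beta_n(\cdot)$ is nonincreasing, the theorem follows. $\square$

**Proof of Proposition 2.** In (8), take
$$K=\lceil\log n\rceil,\qquad h=\lceil(\log n)^{2/\gamma}\rceil,\qquad l=\lceil(\log n)^{5/\gamma^2}\rceil.$$
The prefactor is polynomial in $n$, and $Lv_n=O(1/\log n)$. For some $c'>0$, the logarithms of the three terms in braces are at most, respectively,

- $-(1-o(1))\log n\log\log n$;
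- $O(\log n\log\log n)-c'(\log n)^2$;
- $O((\log n)^{2+2/\gamma})-c'(\log n)^{5/\gamma}$.

Each of these, divided by $\log n$, tends to $-\infty$. $\square$

**Proof of Theorem 2.** We use two published results.

- *Morgenstern [1994], Theorem 5.13.* For $q=2^m$ and even $g\ge2$, there is a $(q+1)$-regular graph with $q^{3g}-q^g$ vertices and girth at least $g$, whose adjacency operator has norm at most $2\sqrt q$ on functions of mean zero.
- *Bradley [2005], Theorem 5.1.* If the pairs $(\xi_j,\xi_j')$ are independent, then $\alpha((\xi_j)_j,(\xi'_j)_j)\le\sum_j\alpha(\xi_j,\xi_j')$.

*Step 1: parameters.* The process has one component for each $j\ge1$. Given a large integer $D$, put
$$(g,p)=\begin{cases}(2,\ D^{-\sigma}),\quad\sigma=280(\Lambda+1)+2,&\text{if }\Lambda>0,\\[2pt](14\cdot4^j,\ 4^j/D),&\text{if }\Lambda=0,\end{cases}$$
and
$$m=\lceil8\varphi(D)\rceil+2,\qquad M=3gm,\qquad\ell=2M+4,\qquad\pi=2^j\ell p.$$
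If $\varphi(D)\ge1$, then $\ell\le70g\varphi(D)$, and so $\varphi(2\ell)\le140g\,\varphi(\varphi(D))$.

Fix $j$ and let $D\to\infty$ along a sequence that realizes $\Lambda$. Since $\log\varphi(D)=o(\varphi(\varphi(D)))$, we have $\ell=D^{o(1)}$. Consequently $\pi e^{\varphi(2\ell)}\to0$ in both cases. Starting from $D_0=\ell_0=\pi_0=1$, we can therefore choose $D_j>D_{j-1}^6$ recursively so that
$$\begin{gathered}\varphi(D_j)\ge j,\qquad \ell_{j-1}<\ell_j\le\tfrac12D_j^{1/j},\qquad\log D_j\ge\max(16^j,\ 1/\pi_{j-1}),\\ \pi_j\le\min\big(e^{-\varphi(2\ell_j)},\ \pi_{j-1},\ e^{-D_{j-1}}\big).\end{gathered}\tag9$$
We omit the index $j$ when working with one component. As $j\to\infty$, we have $\ell=D^{o(1)}$ and $\pi=pD^{o(1)}$.

*Step 2: one component.* Take Morgenstern's graph with parameters $m,g$, and label its vertices by distinct strings of $M$ bits. On functions of mean zero, its random walk operator has norm at most
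$$\varrho:=2^{1-m/2}\le2^{-4\varphi(D)}\le2^{-j}e^{-2\varphi(D)}.$$

Mark each integer independently with probability $p$, and put $W_i=\varnothing$ at unmarked sites. At a marked site $i$, choose a vertex $W_i$ as follows. If the preceding mark is within distance $D$, take a uniform neighbor of its vertex. Otherwise take a fresh uniform vertex. Spacings greater than $D$ occur infinitely often in the past, so $W$ is a stationary causal function of i.i.d. variables. Given the marks, the vertices form a Markov chain with uniform marginals.

Let $A$ be an event of $(W_i)_{i\le0}$ and $A'$ an event of $(W_i)_{i\ge k}$, where $k\ge1$. Their conditional probabilities given the marks depend on disjoint sets of sites, so these probabilities are independent. Given the marks, either a fresh vertex is drawn between the two events, or they are separated by at least $\lceil k/D\rceil$ steps of the walk. Hence
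$$|\operatorname{Cov}(\mathbb 1_A,\mathbb 1_{A'})|\le\varrho^{\lceil k/D\rceil}.\tag{10}$$

A mark at $i$ writes the **codeword** $1^{M+2}\,0\,W_i\,1$ on the sites $(i,i+\ell]$. Let $\zeta_i^{(j)}=1$ if some codeword writes a one at $i$, and $\zeta_i^{(j)}=0$ otherwise. Denote the strong mixing coefficients of this sequence by $\alpha^{(j)}$.

For $k\ge2\ell$, (10) and concavity give
$$\alpha^{(j)}(k)\le\varrho^{\lceil k/(2D)\rceil}\le2^{-j}e^{-\varphi(k)}.$$
For $1\le k<2\ell$, delete from the future the codewords of all marks $i\le0$. This changes the future with probability at most $\ell p$. By (9) and (10),
$$\alpha^{(j)}(k)\le\varrho+\ell p\le2^{1-j}e^{-\varphi(k)}.$$

*Step 3: the process.* Take the components independent, and let $(U_i)$ be a further independent sequence of i.i.d. uniform variables on $(0,1)$. Put
$$J_i=\max\{j:\zeta_i^{(j)}=1\},\qquad T_i=\pi_{J_i}U_i,$$
with $\max\emptyset=0$. We have $\mathbb P\{J_i\ge j\}\le\sum_{k\ge j}2^{-k}\pi_k\le\pi_j$, so $J_i$ is finite. Also
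$$\mathbb E\pi_{J_0}^{-1}\le1+\sum_j\ell_jp_j/\pi_j=2.$$
The distribution function $G(t)=\mathbb E\min(1,t/\pi_{J_0})$ of $T_0$ is continuous and strictly increasing on $[0,1]$, with $t\le G(t)\le2t$. Define $X_i=1-G(T_i)$, which is uniform.

Bradley's inequality gives $\alpha(k)\le2e^{-\varphi(k)}$. The covariance of two bounded functions is at most α times the product of their oscillations. A Lipschitz function on $[0,1]^u$ that is bounded by $1$ has oscillation at most $\min(2,u\operatorname{Lip}f)$. Thus $\theta,\eta,\kappa,\lambda\le2\alpha$.

For $h\ge1$, dominated convergence gives
$$\mathbb P\{T_h<t\mid T_0<t\}\le\mathbb E\big[\pi_{J_0}^{-1}\min(1,t/\pi_{J_h})\big]\to0\qquad(t\downarrow0).$$

*Step 4: reading one component.* Fix $j$ and a level $v\ge2\pi_j$. Put $V_i=\mathbb 1\{X_i>1-v\}$ and $\nu=v\log D$. Since $v/2\le G^{-1}(v)\le v$, (9) shows that
$$\zeta^{(j)}_i\le V_i,\quad\text{with equality unless }J_i>j\text{ or }U_i<\nu.\tag{11}$$
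Call a site *noisy* if $U_i<\nu$. The noisy sites and the events $\{J_i>j\}$ are independent of component $j$, and $\mathbb P\{J_i>j\}\le e^{-D}$.

Let $\widehat W_i$ be the vertex whose codeword is $V_{(i,i+\ell]}$, or $\varnothing$ if there is none. An isolated codeword contains $M+2$ consecutive ones only at its beginning. Therefore $\widehat W_i\ne W_i$ requires one of the following in the window $(i,i+\ell]$:

- a site with $J>j$;
- parts of two codewords;
- part of a codeword and a noisy site;
- $M+2$ initial sites that are all noisy.

Suppose that $v\le D^{-c}$ for a fixed $c>0$. Since $M\to\infty$, there is $c'>0$ such that, for large $j$,
$$\mathbb P\{\widehat W_i\ne W_i\}\le\ell e^{-D}+(2\ell p)^2+2\ell^2p\nu+\nu^{M+2}\le pD^{-c'}.\tag{12}$$

*Step 5: the case $\Lambda>0$.* Let $a<1/(2\sigma+1)$ and $n=\lfloor(D/2)^{1/a}\rfloor$. Then $v_n\sim2/D$, so Step 4 applies for large $j$. Consider the event that $\widehat W_0$ and $\widehat W_D$ are adjacent vertices.

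Its probability is at least $(1-o(1))p^2$. Indeed, given marks at $0$ and $D$, with probability $1-o(1)$ there is no other mark in $(-\ell,D+\ell)$ and no exception to equality in (11) in the two windows.

Under the product of the laws of $\widehat W_0$ and $\widehat W_D$, its probability is $o(p^2)$. This follows from (12), because the edge density of the graph tends to zero.

The two windows are separated by $D-\ell\ge1/v_n$ sites. Hence, for all $l_n,r_n\le1/v_n$,
$$\frac n{r_n}\beta_n(l_n)\ge\tfrac12nv_np^2\asymp n^{1-a-2\sigma a}\to\infty$$
along these values of $n$. This proves (a) when $\Lambda>0$.

*Step 6: the case $\Lambda=0$.* Let $a\in(0,1)$, $n=D$, $s=\lfloor n/2\rfloor$ and $l=\lfloor n/\log n\rfloor$. Since $\pi=D^{-1+o(1)}$, Step 4 applies to $v=n^{-a}$. We have
$$np=4^j\to\infty,\qquad p(l+\ell)\to0,\qquad npD^{-c'}\to0.$$
With probability tending to one, there are therefore marks in both $[0,s-\ell]$ and $[s+l,n-\ell]$, there is no mark between these intervals, and every window is decoded correctly.

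On this event, the last vertex decoded from $V_{[1,s]}$ is adjacent to the first vertex decoded from $V_{(s+l,n]}$. Each of these vertices has a law within $o(1)$ of uniform. Under the product law they are thus adjacent with probability $o(1)$. Hence $\beta_n(l)\to1$ along $n=D_j$. This proves (b), which implies (a) in this case. $\square$

**Proof of Corollaries 1 and 2.** In Corollary 1, (i) implies (ii) by Theorem 1, with $l_n=\lceil n^{a/3}\rceil$ and $r_n=\lceil n^{a/2}\rceil$. The converse is Theorem 2(a).

In Corollary 2, the conditions on the blocks imply $v_n=O(n^{-\epsilon})$. Theorem 1 with $A=1$ gives (B), and Theorem A applies. $\square$

**Proof of Theorem 3.** Keep the construction for $\Lambda=0$. Take $l_n=\lceil n^{1/48}\rceil$, $r_n=\lceil n^{1/24}\rceil$ and
$$v_n=\begin{cases}n^{-1/2},&D_{j-1}^6\le n<D_j,\\2\pi_j,&D_j\le n<D_j^6.\end{cases}$$
Since $\pi_j=8^j\ell_j/D_j=D_j^{-1+o(1)}$, we have $l_n\ll r_n\ll v_n^{-1}\ll n$.

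For each $j$ and each ball $C$ of radius $R=2\cdot4^j$ in the $j$-th graph, define
$$f_{j,C}(y)=\sqrt{\ell_j}\ \mathbb 1\{\text{the core of }y\text{ is the codeword of a vertex of }C\}.$$
Let $\mathcal F$ be the countable class of these functionals. At least half the letters of a codeword are ones, so $F(y)^2\le2\sum_iy_i$.

*Step 1: the VC property.* Suppose that balls of radius $R$ shatter three vertices. The vertices then lie in one such ball. Every ball of radius $R$ containing one of them lies in the concentric ball of radius $3R$, which is a tree because $g>6R+1$.

We now use the standard argument for trees. Let $o$ be the median of the three vertices, and name them $x,y,z$ with $x$ nearest to $o$. From any center, the path to $y$ or the path to $z$ passes through $o$. So a ball containing $y$ and $z$ also contains $x$, a contradiction.

Different components have different codeword lengths. The supports of the $f_{j,C}$ therefore form a class of VC dimension at most two. Each $f_{j,C}$ is the fixed function $F$ times the indicator of its support, so $\mathcal F$ is VC-subgraph.

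*Step 2: the moment conditions.* We show that
$$\mathbb EF(Y_n)^2+\mathbb EF(Y_n')^2=o(r_nv_n).\tag{13}$$
This implies (C.1), (C.2) with $c=0$, (C.3′), and the rest of (U) with the zero semimetric. The same estimates apply to both blocks, so we treat $Y_n$. Write $r=r_n$.

Let $D_{j-1}^6\le n<D_j$. If $F(Y_n)\ne0$, the block contains two ones. It then has a site with $J_i\ge j$, or two sites with $U_i<v_n/\pi_{j-1}\le n^{-1/3}$. Thus
$$\mathbb EF(Y_n)^2\le2r\big(r\pi_j+r^2n^{-2/3}\big)=o(rn^{-1/2}).$$

Now let $D_j\le n<D_j^6$. Then (11) holds with $\nu=D^{-1+o(1)}$. Call the codewords of component $j$ and the noisy sites *objects*. Call a block *bad* if it has a site with $J_i>j$, meets two objects, or contains only part of a codeword.

The first two possibilities have total probability at most $r^2D^{-2+o(1)}$. The third has probability at most $2\ell p$, and if it alone occurs, the block has at most $\ell$ ones. Since $D^{1/24}\le r\le D^{1/4}+1$,
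$$\mathbb P\{\text{bad}\}\le D^{-1+o(1)},\qquad\mathbb E[F(Y_n)^2;\text{bad}]\le r^3D^{-2+o(1)}+4\ell^2p=o(rv_n).\tag{14}$$
On any other block, $F$ vanishes unless the block contains a complete codeword of component $j$. These blocks contribute at most $rp\ell=2^{-j-1}rv_n$. This proves (13).

*Step 3: divergence.* Take $n=D_j$. By (14), the expected number of bad blocks tends to zero. With probability tending to one, there is no bad block, and the number of codewords in the complete blocks lies between $4^j/2$ and $2\cdot4^j$.

Their marks are within distance $D$ of one another, so their vertices form a walk in the graph. This walk lies in a ball $C$ of radius $R$, and hence
$$\sum_{k\le n/r}f_{j,C}(Y_{n,k})\ge\tfrac12\,4^j\sqrt\ell.$$
A ball of radius $R$ has at most $2(q+1)^R$ of the $q^{3g}-q^g$ vertices, where $g=7R$. This fraction tends to zero. Together with (14), this shows that the centering term is $o(4^j\sqrt\ell)$, uniformly in $C$.

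Finally, $nv_n=2\cdot8^j\ell$. With probability tending to one, we therefore have
$$\sup_{f\in\mathcal F}Z_n(f)\ge\big(\tfrac12-o(1)\big)\frac{4^j}{\sqrt{2\cdot8^j}}\longrightarrow\infty.\qquad\square$$
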